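\documentclass{article}

\usepackage[round]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\AL}{\mathcal{A_L}}
\newcommand{\AU}{\mathcal{A_U}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Constant depth in affine coupling networks:\\ a short proof by change of basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Many normalizing flows are built from affine couplings, which update one half of the coordinates using the other half. Koehler, Mehta and Risteski proved that a fixed choice of halves costs little depth: every linear map of $\R^{2d}$ with positive determinant is a product of at most 47 linear couplings. Urschel later reduced the number to six, using the theorem that every matrix of determinant one is a commutator.

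We give a simpler proof of the constant-depth theorem. Block elimination shows that any change of basis costs at most six couplings, and in the right basis a rotation consists of $d$ plane rotations that can be performed in parallel. The singular value decomposition then gives 18 couplings, with no treatment of permutations, no matching of eigenvalues and no commutators. The construction can also be made well conditioned, uniformly in the dimension. Finally, we give a short proof of the Wasserstein universality theorem from the same paper, using two couplings in place of three.
\end{abstract}

\section{Introduction}

A normalizing flow generates data by passing Gaussian noise through an invertible network. To keep the likelihood cheap to evaluate, each layer is usually given a triangular Jacobian, most often by freezing half of the coordinates and transforming the rest. Such a layer cannot mix coordinates that lie in the same half. One might therefore expect that even a linear map needs more and more layers as the dimension grows.

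\citet{koehler2021} showed that a constant number of layers is enough. Their proof and the sharper one of \citet{urschel2023} both treat the two halves as fixed and solve matrix equations in the resulting $d\times d$ blocks. Most of the effort, whether carried out or cited, goes into making those equations solvable.

In this paper we start from the observation that the halves can be changed at constant cost, to any pair of complementary $d$-dimensional subspaces. After that, the only problem left to solve is two-dimensional.

\section{Related Work}

Additive couplings are due to \citet{dinh2014} and affine couplings to \citet{dinh2017}. The Glow model \citep{kingma2018} places learned invertible linear maps between the couplings, which raises the question of whether couplings alone could produce these maps.

The two closest works are the existing answers to that question. \citet{koehler2021} begin with an $LUP$ factorization. They split permutations into involutions and implement these by signed swaps through storage coordinates. For each triangular factor, they balance the signs on the diagonal and rescale until the two diagonal blocks have distinct and mutually reciprocal eigenvalues, at which point a four-layer identity applies. The total is 47 couplings.

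\citet{urschel2023} gives the shortest earlier proof that we know. It works over every field and uses six couplings, which he shows is optimal for $d\ge2$. One coupling makes an off-diagonal block invertible. The other five are given by explicit formulas in a solution of a commutator equation, and that solution is supplied by a theorem of \citet{thompson1961}. Our proof keeps the elementary first step (his Lemma~7) and needs neither the five-factor formulas nor the commutator theorem. In exchange, it is specific to the real numbers and has a larger constant.

The tools we use are classical. Block lower-upper-lower factorizations are studied by \citet{serre2016}, and the three-shear formula for a plane rotation is that of \citet{paeth1986}. \citet{strang1997} factors a matrix of determinant one into four unitriangular matrices, but those factors need not be couplings. What we contribute is the use of block elimination to change basis, which makes the planar formula sufficient.

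For universal approximation, we retain from \citet{koehler2021} the idea of overwriting one half by first scaling it almost to zero. We combine it with a known way of building generators: discretize the target, then visit its atoms along a piecewise linear curve \citep{yang2022}. See also \citet{bailey2018}.

\section{Overview of Results}

Throughout, points of $\R^{2d}$ are written $(x,y)$ with $x,y\in\R^d$, and $2d\times 2d$ matrices are divided into $d\times d$ blocks accordingly.

\begin{definition}
An \emph{affine coupling} is a map of one of the forms
\[ (x,y)\mapsto (x,\; s(x)\odot y+t(x)) \qquad\text{or}\qquad (x,y)\mapsto (s(y)\odot x+t(y),\; y), \]
where $s,t:\R^d\to\R^d$, the entries of $s$ are positive, and $\odot$ is the entrywise product. It is \emph{linear} if $s$ is constant and $t$ is linear.
\end{definition}

\subsection{Linear Maps with a Fixed Partition}

{\bf Question 1:} Why does the number of couplings needed for a linear map not grow with the dimension?

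\medskip
Our answer is that a rotation acts independently on $d$ planes, and aligning the partition with these planes is cheap. This leads to the main theorem.

\begin{theorem}\label{thm:main}
Let $d\ge1$ and let $T\in\R^{2d\times 2d}$ satisfy $\det T>0$. There are matrices $A_i,D_i\in\R^{d\times d}$ and diagonal matrices $B_i,C_i\in\R^{d\times d}$ with positive diagonal entries such that
\[ T=\prod_{i=1}^{9}\begin{bmatrix} I&0\\ A_i&B_i\end{bmatrix}\begin{bmatrix} C_i&D_i\\ 0&I\end{bmatrix}. \]
\end{theorem}

This is the linear simulation theorem of \citet{koehler2021} (Theorem~4 of the arXiv version), with 9 pairs of couplings in place of 24.

Neither earlier proof comes with a bound on the size of the factors. Ours provides one with little extra work. Call a linear coupling a \emph{shear} if both of its diagonal blocks equal $I$.

\begin{corollary}\label{cor:conditioning}
Every $T$ as in Theorem~\ref{thm:main} can be written as $S_1\cdots S_9\,\Sigma\, S_{10}\cdots S_{18}$, where $\Sigma$ is the diagonal matrix of singular values of $T$ and each $S_i$ is a shear whose off-diagonal block has operator norm at most $2$. In particular, each $S_i$ has condition number at most $9$.
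\end{corollary}

\begin{remark}
Over $\R$, the commutator theorem can be avoided even for the optimal count of six couplings. We show this in Appendix~\ref{apdx:six}, which is not needed for any other result.
\end{remark}

\subsection{Universal Approximation}

\citet[Theorem~1]{koehler2021} also prove that three couplings approximate any absolutely continuous distribution with bounded support. Their argument uses optimal transport maps and a lattice encoding at three scales.

\medskip
{\bf Question 2:} Can universality be obtained without transport maps or encodings?

\medskip
It can, with one coupling fewer and for a larger class of targets.

\begin{theorem}\label{thm:universal}
Let $P$ be the standard Gaussian measure on $\R^{2d}$, let $Q$ be a probability measure on $\R^{2d}$ with finite second moment, and let $\epsilon>0$. There is a composition $g$ of two alternating affine couplings, each with constant $s$ and with $t$ a ReLU network with one hidden layer, such that $W_2(g_\#P,Q)\le\epsilon$.
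\end{theorem}

\begin{remark}
Adding an identity coupling recovers the three-layer statement. A single coupling cannot be universal, since half of its output is still standard Gaussian. As in the original construction, the network contracts by a factor that tends to zero, so no analogue of Corollary~\ref{cor:conditioning} is claimed here.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}: Simulating Linear Maps by Changing Basis}\label{sec:main}

Let $\AL$ and $\AU$ be the groups of lower and upper block triangular linear couplings, so that our goal is $T\in(\AL\AU)^9$. The shears
\[ L(A)=\begin{bmatrix} I&0\\ A&I\end{bmatrix},\qquad U(A)=\begin{bmatrix} I&A\\ 0&I\end{bmatrix}\qquad (A\in\R^{d\times d}) \]
form subgroups $\cL\subset\AL$ and $\cU\subset\AU$. We use two textbook facts \citep[Sections 2.5 and 2.6]{horn2012}:
\begin{itemize}
\item \emph{Singular value decomposition.} An invertible real matrix equals $V_1\Sigma V_2^\top$ with $V_1,V_2$ orthogonal and $\Sigma$ positive diagonal.
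\item \emph{Normal form of an orthogonal matrix.} In a suitable orthonormal basis, a real orthogonal matrix is a direct sum of $2\times2$ rotations and $1\times1$ blocks $\pm1$.
\end{itemize}

\subsection{The Factorization}

There are two lemmas. The first says that changing basis costs three shears on each side.

\begin{lemma}\label{lem:basis}
Let $\mathcal{W}$ be any finite product of the sets $\cL$ and $\cU$. If $M\in\mathcal{W}$ and $G$ is invertible, then $GMG^{-1}\in(\cL\cU\cL)\,\mathcal{W}\,(\cL\cU\cL)$.
\end{lemma}

The second applies this to rotations.

\begin{lemma}\label{lem:rotation}
Every orthogonal $V\in\R^{2d\times2d}$ with $\det V=1$ belongs to $(\cL\cU)^4\cL$.
\end{lemma}

The theorem will follow because $T$ is a positive diagonal matrix between two rotations.

\begin{proof}[Proof of Lemma~\ref{lem:basis}]
Conjugation by an invertible block diagonal matrix $H=\diag(H_1,H_2)$ preserves $\cL$ and $\cU$, and hence $\mathcal{W}$:
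\begin{equation}\label{eq:normalize}
H\,L(A)\,H^{-1}=L(H_2AH_1^{-1}),\qquad H\,U(A)\,H^{-1}=U(H_1AH_2^{-1}).
\end{equation}
So it is enough to write $G=EH$ with $E\in\cL\cU\cL$ and $H$ block diagonal, since then $GMG^{-1}=E\,(HMH^{-1})\,E^{-1}$.

The top block row $[X\;\;Y]$ of $G$ has rank $d$. Take a maximal independent set of columns of $X$ and extend it to a basis of $\R^d$ by columns of $Y$. Adding these columns of $Y$, one each, to the remaining columns of $X$ produces an invertible matrix $X'=X+YA$. This is the top left block of $G\,L(A)$, so block elimination gives
\[ G\,L(A)=\begin{bmatrix} X'&Y\\ Z&W\end{bmatrix}
= L(ZX'^{-1})\begin{bmatrix} X'&0\\ 0&W-ZX'^{-1}Y\end{bmatrix}U(X'^{-1}Y). \]
Call the middle factor $H$; it is invertible because $G$ is. Then $G\in\cL H\cU\cL=\cL\cU\cL H$ by \eqref{eq:normalize}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rotation}]
For $\Theta=\diag(\theta_1,\dots,\theta_d)$ with all $|\theta_j|\le\pi/2$, the three-shear formula, applied in $d$ planes at once, reads
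\begin{equation}\label{eq:three}
R(\Theta):=\begin{bmatrix}\cos\Theta&-\sin\Theta\\ \sin\Theta&\cos\Theta\end{bmatrix}
= L\big(\tan\tfrac{\Theta}{2}\big)\;U(-\sin\Theta)\;L\big(\tan\tfrac{\Theta}{2}\big).
\end{equation}
To check it, multiply out and use $1-\sin\theta\tan\frac\theta2=\cos\theta$ and $(1+\cos\theta)\tan\frac\theta2=\sin\theta$.

Since $V$ has determinant $1$ and even size, each of the blocks $-1$ and $+1$ occurs an even number of times in its normal form. Pairing equal blocks makes $V$ a direct sum of $d$ plane rotations, whose angles we write as $2\theta_j\in[-\pi,\pi]$. Number the basis vectors so that plane $j$ is spanned by vectors $j$ and $d+j$. Then
\begin{equation}\label{eq:normalform}
V=G\,R(\Theta)^2\,G^{-1}\qquad\text{with $G$ orthogonal.}
\end{equation}
By \eqref{eq:three} we have $R(\Theta)^2\in(\cL\cU\cL)^2$, so Lemma~\ref{lem:basis} gives $V\in(\cL\cU\cL)^4=(\cL\cU)^4\cL$.
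\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take a singular value decomposition $T=V_1\Sigma V_2^\top$. As $\det T>0$, we have $\det V_1=\det V_2$. If both equal $-1$, negate the first column of each, which leaves the product unchanged. Lemma~\ref{lem:rotation} now gives $V_1\in(\cL\cU)^4\cL$ and, after transposing, $V_2^\top\in\cU(\cL\cU)^4$. Writing $\Sigma=\diag(I,\Sigma_2)\diag(\Sigma_1,I)\in\AL\AU$, we conclude that
\[ T\in(\cL\cU)^4\,(\cL\AL)(\AU\cU)\,(\cL\cU)^4\subseteq(\AL\AU)^9. \qedhere \]
\end{proof}

\subsection{Conditioning}

To bound the shears, we replace the elimination step by the cosine-sine decomposition \citep[Section 2.5]{golub2013}. It states that every orthogonal $G\in\R^{2d\times2d}$ equals $H R(\Phi) H'$, where $H,H'$ are block diagonal and orthogonal and $\Phi$ is diagonal with entries in $[0,\pi/2]$.

\begin{proof}[Proof of Corollary~\ref{cor:conditioning}]
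Decompose the matrix $G$ in \eqref{eq:normalform} in this way and put $\tilde H=HH'$. Then
\[ V=\big(HR(\Phi)H^{-1}\big)\,\big(\tilde HR(\Theta)\tilde H^{-1}\big)^2\,\big(HR(-\Phi)H^{-1}\big). \]
The off-diagonal blocks of the shears in \eqref{eq:three} have norm at most $1$, and by \eqref{eq:normalize} conjugation by $H$ or $\tilde H$ preserves these norms. Merging the three pairs of adjacent lower shears writes $V$ as a product of nine shears with off-diagonal blocks of norm at most $2$. Each such shear and its inverse have norm at most $3$. Apply this to the rotations $V_1$ and $V_2^\top$ from the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{Proof of Theorem~\ref{thm:universal}: Universal Approximation with Two Couplings}

After a small perturbation, a finitely supported distribution lies on the graph of a function from the first half to the second. One coupling can then sample the first half, and the next can evaluate the function. We use the fact that a continuous piecewise linear map $\R\to\R^d$ with finitely many pieces is computed exactly by a ReLU network with one hidden layer. For $z\in\R^d$, let $z^{(1)}$ denote its first coordinate.

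\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Approximating the identity map in $L^2(Q)$ by a simple function gives a distribution $Q'$ with finitely many atoms $(a_i,b_i)$, of masses $p_i>0$, such that $W_2(Q,Q')<\epsilon/2$. Moving the atoms slightly, we may assume that the numbers $a_i^{(1)}$ are distinct. Linear interpolation then gives a bounded, continuous, piecewise linear $v:\R\to\R^d$ with $v(a_i^{(1)})=b_i$ for all $i$.

Divide $\R$ into intervals $J_i$ of standard Gaussian measure $p_i$, and consider the step function equal to $a_i$ on $J_i$. For small $\delta\in(0,1)$, let $u_\delta$ be the continuous function obtained from it by interpolating linearly within distance $\delta$ of each jump. Let $g_\delta(x,y)=(x',y')$ be the result of the two couplings
\[ x'=\delta x+u_\delta(y^{(1)}),\qquad y'=\delta y+v(x'^{(1)}). \]
If $y^{(1)}$ lies in the interior of $J_i$, then as $\delta\to0$ we have $x'\to a_i$, and so $y'\to b_i$ by continuity of $v$. Thus $g_\delta$ converges $P$-almost everywhere to a map $g_0$ with $(g_0)_\#P=Q'$. Moreover $\|g_\delta(x,y)\|\le\|(x,y)\|+c$ with $c$ independent of $\delta$. Dominated convergence gives
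\[ W_2\big((g_\delta)_\#P,\,Q'\big)\le\|g_\delta-g_0\|_{L^2(P)}\to0, \]
and by the triangle inequality $g=g_\delta$ works for all sufficiently small $\delta$.
\end{proof}

\section{Conclusion}

For linear maps, the partition in a coupling network matters little because any change of basis can be absorbed into six extra shears. This reduces the constant-depth theorem to a formula for rotating the plane, and it leads to factors whose conditioning does not deteriorate with the dimension. We do not know whether conditioning bounds independent of the dimension are possible at the optimal depth of six.

\begin{thebibliography}{99}

\bibitem[Bailey and Telgarsky(2018)]{bailey2018}
B.~Bailey and M.~Telgarsky.
Size-noise tradeoffs in generative networks.
In \emph{Advances in Neural Information Processing Systems}, 2018. arXiv:1810.11158.

\bibitem[Dinh et~al.(2014)]{dinh2014}
L.~Dinh, D.~Krueger, and Y.~Bengio.
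NICE: Non-linear independent components estimation.
arXiv:1410.8516, 2014.

\bibitem[Dinh et~al.(2017)]{dinh2017}
L.~Dinh, J.~Sohl-Dickstein, and S.~Bengio.
Density estimation using Real NVP.
In \emph{International Conference on Learning Representations}, 2017.

\bibitem[Golub and Van~Loan(2013)]{golub2013}
G.~H. Golub and C.~F. Van~Loan.
\emph{Matrix Computations}.
Johns Hopkins University Press, 4th edition, 2013.

\bibitem[Horn and Johnson(2012)]{horn2012}
R.~A. Horn and C.~R. Johnson.
\emph{Matrix Analysis}.
Cambridge University Press, 2nd edition, 2012.

\bibitem[Kingma and Dhariwal(2018)]{kingma2018}
D.~P. Kingma and P.~Dhariwal.
Glow: Generative flow with invertible $1\times1$ convolutions.
In \emph{Advances in Neural Information Processing Systems}, 2018.

\bibitem[Koehler et~al.(2021)]{koehler2021}
F.~Koehler, V.~Mehta, and A.~Risteski.
Representational aspects of depth and conditioning in normalizing flows.
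In \emph{International Conference on Machine Learning}, pages 5628--5636, 2021. arXiv:2010.01155.

\bibitem[Paeth(1986)]{paeth1986}
A.~W. Paeth.
A fast algorithm for general raster rotation.
In \emph{Graphics Interface}, pages 77--81, 1986.

\bibitem[Serre and P\"uschel(2016)]{serre2016}
F.~Serre and M.~P\"uschel.
Generalizing block LU factorization: A lower-upper-lower block triangular decomposition with minimal off-diagonal ranks.
\emph{Linear Algebra and its Applications}, 509:114--142, 2016.

\bibitem[Sourour(1986)]{sourour1986}
A.~R. Sourour.
A factorization theorem for matrices.
\emph{Linear and Multilinear Algebra}, 19:141--147, 1986.

\bibitem[Strang(1997)]{strang1997}
G.~Strang.
Every unit matrix is a LULU.
\emph{Linear Algebra and its Applications}, 265:165--172, 1997.

\bibitem[Thompson(1961)]{thompson1961}
R.~C. Thompson.
Commutators in the special and general linear groups.
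\emph{Transactions of the American Mathematical Society}, 101(1):16--33, 1961.

\bibitem[Urschel(2023)]{urschel2023}
J.~Urschel.
Representing the special linear group with block unitriangular matrices.
arXiv:2305.00485, 2023.

\bibitem[Vaserstein and Wheland(1990)]{vaserstein1990}
L.~N. Vaserstein and E.~Wheland.
Commutators and companion matrices over rings of stable rank 1.
\emph{Linear Algebra and its Applications}, 142:263--277, 1990.

\bibitem[Yang et~al.(2022)]{yang2022}
Y.~Yang, Z.~Li, and Y.~Wang.
On the capacity of deep generative networks for approximating distributions.
\emph{Neural Networks}, 145:144--154, 2022.

\end{thebibliography}

\appendix

\section{Six Couplings without the Commutator Theorem}\label{apdx:six}

This appendix reproves the optimal upper bound over $\R$.

\begin{theorem}[\citealp{urschel2023}]\label{thm:six}
Every $T\in\R^{2d\times2d}$ with $\det T>0$ belongs to $(\AL\AU)^3$.
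\end{theorem}

We follow Urschel's outline, but allow a diagonal scaling in an interior layer. The next lemma can then take the place of Thompson's theorem. Its proof adapts the device of prescribing the eigenvalues of triangular factors, as in \citet{sourour1986} and \citet{koehler2021}. For the lower-upper-lower form it starts from, see also \citet{vaserstein1990}.

\begin{lemma}\label{lem:similar}
If $N\in\R^{d\times d}$ and $\det N>0$, there are an invertible $F$ and a positive diagonal $B$ such that $FN$ is similar to $FB$.
\end{lemma}

\begin{proof}
Run Gaussian elimination on $N$, repairing any zero pivot by adding a later column to the pivot column. A suitable column exists because the trailing submatrix is invertible. All the row and column operations used are lower unitriangular, so $N=L_1\Delta L_2$ with $L_1,L_2$ lower unitriangular and $\Delta$ upper triangular. An even number $2m$ of the diagonal entries $r_1,\dots,r_d$ of $\Delta$ are negative.

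Let $\Lambda=\diag(\lambda_i)$ with $|\lambda_i|=i/|r_i|$, where $\lambda_i<0$ at exactly $m$ of the indices with $r_i<0$ and at no others. Put $F=L_2^{-1}\Lambda L_1^{-1}$. Then $FN=L_2^{-1}\Lambda\Delta L_2$ has the distinct eigenvalues $\lambda_ir_i$, exactly $m$ of which are negative. For $B=\diag(b_i)$, the matrix $FB$ is lower triangular with diagonal entries $\lambda_ib_i$. Exactly $m$ of the $\lambda_i$ are negative, so we can choose $b_i>0$ to make these entries a rearrangement of the $\lambda_ir_i$. Two real $d\times d$ matrices with the same $d$ distinct real eigenvalues are similar over $\R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:six}]
Use the column argument from the proof of Lemma~\ref{lem:basis} with the two halves exchanged. It shows that multiplying $T$ on the right by an element of $\cU$ makes its top right block invertible. So it suffices to show that $T\in\cL\cU\AL\cU\cL$ when this block is invertible. In that case
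\begin{equation}\label{eq:antidiagonal}
T=\begin{bmatrix}X&Y\\Z&W\end{bmatrix}=L(WY^{-1})\begin{bmatrix}0&Y\\-K&0\end{bmatrix}L(Y^{-1}X),
\qquad K=K(T):=WY^{-1}X-Z.
\end{equation}
In particular $\det(KY)=\det T>0$. Apply Lemma~\ref{lem:similar} to $N=KY$. Since $YFK$ is similar to $FKY$, there is an invertible $C$ with $YFK=CFBC^{-1}$. Put $A=YF$, $M=(CF)^{-1}$ and $D=M-A^{-1}-BC^{-1}$, and consider
\[ T'=U(A)\begin{bmatrix}I&0\\D&B\end{bmatrix}U(C)=\begin{bmatrix}A(M-BC^{-1})&AMC\\D&(M-A^{-1})C\end{bmatrix}. \]
Its top right block is $AMC=Y$, and
\[ K(T')=(M-A^{-1})M^{-1}(M-BC^{-1})-D=A^{-1}M^{-1}BC^{-1}=(YF)^{-1}CFBC^{-1}=K. \]
Thus $T$ and $T'$ have the same middle factor in \eqref{eq:antidiagonal}, and $T\in\cL T'\cL\subseteq\cL\cU\AL\cU\cL$.
\end{proof}

\end{document}
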